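# Wasserstein-Robust Average-Reward Reinforcement Learning: Minimax Rates on Continuous State Spaces without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward reinforcement learning on a continuous state space is usually analyzed under a mixing, contraction or bounded-span assumption. We show that Wasserstein distributional robustness makes all three unnecessary. On any compact metric state space, with any weakly continuous nominal kernel and any radius $\delta>0$, the robust average-reward Bellman equation has a continuous constant-gain solution. This holds under both SA- and S-rectangularity. For $L$-Lipschitz dynamics on $[-1,1]^d$, which may be deterministic, multichain or chaotic, the minimax sample complexity under SA-rectangular $W_\ell$ balls is
$$\widetilde\Theta\big(|\mathcal A|\,L^d\,\delta^{-d-\ell(d+2)}\,\varepsilon^{-(d+2)}\big)$$
for fixed $d$ and $\ell$, both for estimating the optimal gain and for learning an $\varepsilon$-optimal policy. The upper bound also holds under S-rectangularity. The other standard uncertainty sets behave differently on the same class. Total variation balls require a number of samples exponential in $1/\delta$, and no finite number suffices for Kullback–Leibler or $f_k$ balls.

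## 1 Introduction

Many continuing control problems have a continuous state and are judged by their long-run average reward. Reinforcement learning (RL) for such problems meets two obstacles. If the system does not forget its initial state, the bias function can be unbounded or fail to exist. If nearby trajectories separate quickly, the bias function can be very irregular, even when the dynamics are smooth. Existing guarantees exclude both obstacles by assumption.

Distributionally robust RL (DR-RL) evaluates a policy against an adversary who perturbs each transition within a ball around a nominal kernel (Iyengar, 2005; Wiesemann et al., 2013). The adversary has one budget per state-action pair under SA-rectangularity, and one budget per state under S-rectangularity.

Lu, Chen and Si (2026) showed that, on a finite state space, total variation (TV) and Wasserstein balls remove the first obstacle. For a $W_\ell$ ball of radius $\delta$ in a space of diameter $c$, the bias span is at most
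$$H:=(c/\delta)^\ell,$$
whatever the nominal kernel. They deduced the sample complexity $\widetilde O(|\mathcal S||\mathcal A|p_\wedge^{-2}H^2\varepsilon^{-2})$, where $p_\wedge$ is the smallest positive transition probability. Neither $|\mathcal S|$ nor $p_\wedge$ is useful on a continuum, and a span bound does not address the second obstacle. We therefore ask whether robustness alone can make long-run control of a continuous system learnable, and at what cost.

The contributions are as follows.

- **Structure without ergodicity.** Wasserstein robustness removes the second obstacle too. The Bellman equation has a solution, and its bias inherits the modulus of continuity of a *single* transition (Theorem 1). The robust gain is Lipschitz in the nominal model (Corollary 1).
- **Finite-sample guarantees.** Solving an empirical robust MDP on a net yields an $\varepsilon$-optimal policy with $\widetilde O(H^2\varepsilon^{-2})$ samples per net point and action (Theorem 2). On finite spaces this removes $p_\wedge$ from the bound above. For dynamics that are linear in known features, with a known noise law, the dependence on the state dimension is logarithmic (Corollary 2).
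- **A matching lower bound.** On the cube, the exponents of $|\mathcal A|$, $L$, $\delta$ and $\varepsilon$ are all optimal under SA-rectangularity, even for adaptive sampling (Theorem 3).
- **A separation of uncertainty sets.** Among KL, $f_k$, TV and Wasserstein balls, only Wasserstein balls give a sample complexity polynomial in $1/\delta$ and $1/\varepsilon$ on this class (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results, and Section 5 describes the hard instances. The proofs are in the appendices.

## 2 Literature Review

**Average-reward RL.** For finite weakly communicating MDPs, the minimax rate is governed by the bias span (Zurek and Chen, 2024). On continuous spaces, Ortner and Ryabko (2012) and Qian et al. (2019) assume a bounded span and kernels that are Hölder in total variation. That smoothness condition excludes most deterministic systems. Kara and Yüksel (2023) allow weaker continuity, together with ergodicity or contraction conditions. Even with discounting, the classical Lipschitz estimate for the value function needs $\gamma L<1$ (Hinderer, 2005). Learning Lipschitz MDPs can be exponentially hard in the horizon (Maran et al., 2024).

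**Distributionally robust average-reward RL.** The structural theory on finite spaces is developed by Grand-Clément et al. (2023), Wang and Si (2025), and Wang and Atia (2026). Sample complexity bounds are due to Chen et al. (2025) and Lu et al. (2026), among others. Yang et al. (2026) obtain the minimax rate for TV balls.

**Robust control on continuous spaces.** Yang (2021), Neufeld et al. (2023) and Ramani (2026) study discounted robust control on general spaces. Wang, Si, Blanchet and Zhou (2025) obtain discounted learning rates when the dynamics are known up to the noise law. We know of no earlier finite-sample guarantee for the robust average reward on a continuous state space without ergodicity assumptions. Table 1 compares the bounds.

**Borrowed tools.** The span bound and the dual forms come from Lu et al. (2026). The discounted reduction follows them and Chen et al. (2025). The leave-one-out argument is due to Agarwal et al. (2020). Lemma 1 rests on the familiar convexity of a worst-case expectation in the transport budget. Steering an unstable system by small perturbations, as our adversary does in Section 5, is the idea of Ott et al. (1990).

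*Table 1. Sample complexity of robust average-reward RL with a generative model. Here $\mathrm{sp}$ is the robust bias span.*

| States | Ball | Sample complexity | Assumption | Origin |
|---|---|---|---|---|
| finite | TV | $\widetilde\Theta(\lvert\mathcal S\rvert\lvert\mathcal A\rvert(\mathrm{sp}+\delta\,\mathrm{sp}^2)\varepsilon^{-2})$ | unichain | Yang et al. (2026) |
| finite | $W_\ell$ | $\widetilde O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert p_\wedge^{-2}H^2\varepsilon^{-2})$ | none | Lu et al. (2026) |
| finite | $W_\ell$ | $\widetilde O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^2\varepsilon^{-2})$ | none | Theorem 2 |
| $[-1,1]^d$ | $W_\ell$ | $\widetilde\Theta(\lvert\mathcal A\rvert(L/\delta)^d(H/\varepsilon)^{d+2})$ | Lipschitz | Theorems 2, 3 |
| $[-1,1]^d$ | TV | $\exp(\Omega(d/\delta))$ for $\varepsilon\le\delta/15$ | Lipschitz | Theorem 4 |
| $[-1,1]^d$ | KL, $f_k$ | infinite | Lipschitz | Theorem 4 |

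## 3 Preliminaries and Problem Formulation

### 3.1 Markov Decision Process

Let $(\mathcal S,\rho)$ be a compact metric space of diameter $c$, and let $\mathcal A$ be finite. Write $\Delta(\mathcal S)$ for the Borel probability measures on $\mathcal S$, and $\mathbf 1_y$ for the point mass at $y$. Put $p[v]=\int v\,dp$ and $\operatorname{Span}(v)=\sup v-\inf v$.

The nominal kernel $P=(p_{s,a})$ is unknown. The reward $r:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$ is known. A query $(s,a)$ to the *generative model* returns an independent sample from $p_{s,a}$. All policies are Borel measurable.

### 3.2 Robust MDPs and Rectangularity

Fix $\ell\in[1,\infty)$ and $0<\delta\le c$, so that $H=(c/\delta)^\ell\ge1$. Let $W_\ell$ be the Wasserstein distance of order $\ell$ for $\rho$. For $p,q\in\Delta(\mathcal S)^{\mathcal A}$, define
$$D(q,p)=\begin{cases}\max_aW_\ell(q_a,p_a),&\text{SA-rectangularity},\\[2pt] \big(|\mathcal A|^{-1}\sum_aW_\ell(q_a,p_a)^\ell\big)^{1/\ell},&\text{S-rectangularity}.\end{cases}$$
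The uncertainty set at $s$ is $\mathcal P_s=\{q:D(q,p_s)\le\delta\}$, where $p_s=(p_{s,a})_a$.

**Definition 1.** For bounded Borel $v$, $\phi\in\Delta(\mathcal A)$ and $\gamma\in(0,1]$, let
$$\mathcal T^\phi_\gamma v(s)=\inf_{q\in\mathcal P_s}\sum_a\phi(a)\,q_a[r(s,a,\cdot)+\gamma v],\qquad \mathcal T^*_\gamma v(s)=\max_\phi\mathcal T^\phi_\gamma v(s).$$
We omit the subscript when $\gamma=1$.

### 3.3 Long-Run Structure: Gain and Bias

An adversary $\mathbf Q$ chooses an element $q\in\mathcal P_{S_t}$ as a Borel function of the history. The next state is then drawn from $q_{A_t}$. The robust gain of a policy $\pi$ is
$$g^\pi_\delta(s)=\inf_{\mathbf Q}\limsup_{n\to\infty}\frac1n\,\mathbb E^{\pi,\mathbf Q}_s\sum_{t<n}r(S_t,A_t,S_{t+1}).$$
The optimal gain $g^*_\delta(s)$ is its supremum over history-dependent policies. A policy is $\varepsilon$-optimal if $g^\pi_\delta\ge g^*_\delta-\varepsilon$ at every state. The constant-gain Bellman equation is
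$$\mathcal T^*u=u+g,\qquad g\in\mathbb R.\tag{3.1}$$

## 4 Structural Properties and Learning Guarantees

Sections 4.1 and 4.2 apply to both rectangularity structures.

### 4.1 Bellman Optimality

**Assumption 1.** The reward is continuous, and each map $s\mapsto p_{s,a}$ is weakly continuous.

**Assumption 2.** For some $L\ge1$ and all arguments,
$$W_\ell(p_{s,a},p_{s',a})\le L\rho(s,s'),\qquad |r(s,a,y)-r(s',a,y')|\le\frac Lc\big(\rho(s,s')+\rho(y,y')\big).$$

The kernel condition in Assumption 2 holds whenever $S_{t+1}=f(S_t,A_t,\xi_t)$ with i.i.d. noise and $f$ is $L$-Lipschitz in the state. The noise may be degenerate, and $L$ may be large.

**Theorem 1.** *Under Assumption 1, equation (3.1) has a continuous solution $(u^*_\delta,g)$ with $\operatorname{Span}(u^*_\delta)\le H$ and*
$$|u^*_\delta(s)-u^*_\delta(s')|\le\sup_{a,y}|r(s,a,y)-r(s',a,y)|+\frac{2\ell H}{\delta}\,D(p_s,p_{s'}).\tag{4.1}$$
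*Moreover, $g^*_\delta(s)=g$ for all $s$. A stationary policy that is greedy for $u^*_\delta$ exists and is optimal. It can be chosen deterministic under SA-rectangularity.*

Under Assumption 2, the bias is therefore $3\ell HL/\delta$-Lipschitz. The constant $L$ appears to the first power although the horizon is infinite.

**Corollary 1.** *Let $P$ and $P'$ satisfy Assumption 1 with the same reward, and suppose $\sup_{s,a}W_\ell(p_{s,a},p'_{s,a})\le\zeta$. Then their robust optimal gains differ by at most $2\ell H\zeta/\delta$. The greedy policy of Theorem 1 for $P'$ is $4\ell H\zeta/\delta$-optimal for $P$.*

### 4.2 Robust Average-Reward Learning

Let $\mathcal N\subseteq\mathcal S$ be a finite $h$-net, $h\ge0$, with $N$ points. Write $[s]$ for the net point nearest to $s$, with ties broken in a fixed order.

> **Algorithm 1: Robust average-reward learning on a net**
>
> **Input:** the net $\mathcal N$, a sample size $n\ge2$, the radius $\delta$ and the order $\ell$.
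>
> 1. For each $(y,a)\in\mathcal N\times\mathcal A$, draw $n$ samples from $p_{y,a}$ and round them to $\mathcal N$. Let $\widehat p_{y,a}$ be their empirical law.
> 2. Form the finite robust MDP on $(\mathcal N,\rho)$ with centers $\widehat p$, radius $\delta$ and discount $\gamma=1-n^{-1/2}$. Denote its operators by $\widehat{\mathcal T}$.
> 3. Solve $\widehat v=\widehat{\mathcal T}^*_\gamma\widehat v$. Let $\phi_y$ attain the maximum at $y$, choosing a point mass under SA-rectangularity.
>
> **Return** $\widehat g=(1-\gamma)\min\widehat v$ and $\widehat\pi(\cdot\mid s)=\phi_{[s]}$.

**Theorem 2.** *Suppose Assumption 2 holds. Let $\beta\in(0,1)$ and $\iota=\log(2nN|\mathcal A|/\beta)$. With probability at least $1-\beta$,*
$$\max\Big\{|\widehat g-g^*_\delta|,\ \sup_s\big(g^*_\delta-g^{\widehat\pi}_\delta(s)\big)\Big\}\le\frac{16\,\ell HL\,h}{\delta}+15H\sqrt{\frac\iota n}.$$

Both errors are at most $\varepsilon$ when $h=\delta\varepsilon/(32\ell HL)$ and $n\ge900H^2\iota/\varepsilon^2$. Two cases deserve mention.

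- If $\mathcal S$ is finite, Assumption 2 holds for some $L$, and we may take $h=0$. The total is $\widetilde O(|\mathcal S||\mathcal A|H^2\varepsilon^{-2})$.
- If $\mathcal S=[-1,1]^d$ with the sup-norm, we may take $N\le(2/h)^d$. For fixed $d$ and $\ell$, the total is
$$\widetilde O\big(|\mathcal A|\,(L/\delta)^d\,(H/\varepsilon)^{d+2}\big).\tag{4.2}$$

With parametric structure, Corollary 1 avoids the net altogether.

**Corollary 2.** *Let $\mathcal S=[-1,1]^d$ with the sup-norm, and let $r$ be continuous. Suppose $p_{s,a}$ is the law of $\Theta\varphi(s,a)+\xi$, where $\varphi:\mathcal S\times\mathcal A\to\mathbb R^J$ is known and continuous, $\xi$ has a known centered law, and the matrix $\Theta$ is unknown. For $\varepsilon\in(0,1)$, an $\varepsilon$-optimal policy can be learned with probability $1-\beta$ from*
$$O\big(J^3\ell^2H^2\delta^{-2}\varepsilon^{-2}\log(2dJ/\beta)\big)$$
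*samples.*

### 4.3 Lower Bounds

From now on, $\mathcal S=[-1,1]^d$ with the sup-norm, so $H=(2/\delta)^\ell$. An algorithm may randomize and choose its queries adaptively. It makes at most $m$ queries and must succeed with probability at least $3/4$ on every model satisfying Assumption 2.

**Theorem 3.** *Let $L\ge8$, $\delta\le1/4$ and $\varepsilon\in(0,1)$. Put $\Lambda=\log_2(8H/(\delta\varepsilon))$, and suppose $\varepsilon\Lambda\le1/(120(\ell+2))$. Under SA-rectangularity,*
$$m\ \ge\ C_{d,\ell}\,|\mathcal A|\,\Big(\frac L\delta\Big)^d\Big(\frac{H}{\varepsilon\Lambda}\Big)^{d+2},$$
*where $C_{d,\ell}>0$ depends only on $d$ and $\ell$, is necessary for each of the following tasks:*

1. *estimating $g^*_\delta$ within $\varepsilon$;*
2. *returning an $\varepsilon$-optimal stationary deterministic policy, if $|\mathcal A|\ge2$;*
3. *returning an $\varepsilon$-optimal stationary randomized policy, if $|\mathcal A|\ge48\ell8^\ell$.*

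*Under S-rectangularity, the bound for task 1 holds without the factor $|\mathcal A|$.*

*Remark.* The bound matches (4.2) up to logarithms, whose power depends on $d$. Under S-rectangularity, it shows optimality only for gain estimation with a fixed number of actions. The proof also shows that the factor $H/\delta$ in Corollary 1 is sharp up to a logarithm.

The last theorem replaces the Wasserstein ball by the other sets studied by Lu et al. (2026). As in that paper, members of a KL or $f_k$ ball must be absolutely continuous with respect to its center. Let $e_1$ be the first unit vector.

**Theorem 4.** *Let $L\ge8$. Consider estimating $g^*_\delta(-e_1)$ within $\varepsilon$ for deterministic one-action models satisfying Assumption 2.*

*(a) For TV balls of radius $\delta\in(0,1)$, let $T=\big\lfloor\log\frac{\delta}{5\varepsilon}\big/\log\frac1{1-\delta}\big\rfloor$. If $T\ge1$, then $m\ge\frac18(L^T/2)^d$. In particular, $T\ge\lfloor1/(2\delta)\rfloor$ when $\delta\le1/2$ and $\varepsilon\le\delta/15$.*

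*(b) For KL or $f_k$ balls of any radius, and for the non-robust problem, no finite $m$ suffices when $\varepsilon<1/4$.*

Thus the exponent of $1/\varepsilon$ is at least of order $d\log L/\delta$ for small TV balls, whereas it is $d+2$ for Wasserstein balls.

## 5 The Hard MDP Family

We now define the instances for Theorem 3. Set
$$\eta=5\varepsilon\Lambda,\qquad\kappa=\frac{12\cdot8^\ell\,\eta}{H},\qquad\omega=(\ell+2)\kappa,\qquad w=\frac{2\delta\omega}{L}.\tag{5.1}$$
Since $H\ge8^\ell$, the hypotheses give $\kappa\le12\eta$, $\omega\le1/2$, $\eta\le1/72$ and $w\le1/32$.

**Noise.** For $t\in[-1,1]$, let $Z_t$ be $(\ell+1)^{1/\ell}$ times a random variable with density $1+\omega t(2z-1)$ on $[0,1]$. Couple all the $Z_t$ through their quantile functions.

**Cells.** Choose $K$ disjoint open cubes of radius $w$ in $[-1,-7/8]\times[-1,1]^{d-1}$, with centers $s_1,\dots,s_K$. We can take
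$$K\ge(32w)^{-d}=\big(L/(64\delta\omega)\big)^d.\tag{5.2}$$

**Definition 2.** An instance assigns a label $a_j\in\mathcal A\cup\{\bot\}$ to each cell. Put
$$t(s,a)=\begin{cases}-1+2\rho(s,s_j)/w,& s\text{ is in cell } j\text{ and }a\ne a_j,\\ 1,&\text{otherwise}.\end{cases}$$
Let $x$ be the first coordinate of $s$, and let $F(s)$ be $2s+\delta e_1$ clipped coordinatewise to the cube. Let $\chi(x)$ be $0$ for $x\le-3/4$, be $1$ for $x\ge-1/2$, and be linear in between. The nominal next state and the reward are
$$S'=\chi(x)F(s)+(1-\chi(x))\,\delta Z_{t(s,a)}e_1,\qquad r(s)=\tfrac12+\tfrac12x_+-\eta\min\{1,\,8(-\tfrac34-x)_+\}.$$

The hyperplane $x=0$ acts as a cliff. From just to its left, the adversary can use the doubling map to steer the state to any cell center, where the reward drops by $\eta$. Each cell returns the state to just right of the cliff.

If the controller plays an action other than $a_j$ at $s_j$, the budget is barely enough to push all the mass back over the cliff. If it plays $a_j$, a fraction of order $\kappa$ escapes and earns high reward for about $H$ steps. The learner must therefore find the label of every cell, and the labels affect the noise law only at order $\kappa$.

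## Appendix A. Basic Properties

Under either structure, $D$ is a metric and $D(q,p)\le\max_aW_\ell(q_a,p_a)$. Mixing an optimal coupling with the diagonal coupling gives
$$D\big((1-t)p+tq,\ p\big)\le t^{1/\ell}D(q,p),\qquad t\in[0,1].\tag{A.1}$$

The first lemma is the source of all the regularity below. It requires no continuity of the payoff.

**Lemma 1.** *Fix $\phi\in\Delta(\mathcal A)$ and Borel functions $z_a$ with $\operatorname{Span}(z_a)\le R$. Let $\sigma_\delta(p)=\inf_{D(q,p)\le\delta}\sum_a\phi(a)q_a[z_a]$. Then, for $\zeta\ge0$,*
$$0\le\sigma_\delta(p)-\sigma_{\delta+\zeta}(p)\le\frac{\ell R\zeta}{\delta},\qquad|\sigma_\delta(p)-\sigma_\delta(p')|\le\frac{\ell R}{\delta}D(p,p').$$

*Proof.* Suppose $D(q,p)\le\delta+\zeta$, and put $t=(1+\zeta/\delta)^{-\ell}\ge1-\ell\zeta/\delta$. By (A.1), the mixture $(1-t)p+tq$ is within $\delta$ of $p$. Its objective exceeds that of $q$ by at most $(1-t)R$. This proves the first claim.

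Now let $\zeta=D(p,p')$. The triangle inequality gives $\sigma_\delta(p')\ge\sigma_{\delta+\zeta}(p)\ge\sigma_\delta(p)-\ell R\zeta/\delta$. Exchanging $p$ and $p'$ finishes the proof. ∎

Applying Lemma 1 to $z_a=r(s,a,\cdot)+\gamma v$ gives, for every bounded Borel $v$,
$$|\mathcal T^\phi_\gamma v(s)-\mathcal T^\phi_\gamma v(s')|\le\sup_{a,y}|r(s,a,y)-r(s',a,y)|+\frac{\ell(1+\operatorname{Span}(v))}{\delta}D(p_s,p_{s'}).\tag{A.2}$$

**Lemma 2** (after Lu et al., 2026, Theorem 2). *If $v$ is bounded and Borel and $\mathcal T^*_\gamma v-v$ is constant, then $\operatorname{Span}(v)\le H$. This holds on any space of diameter at most $c$.*

*Proof.* For any $y$, the rows $q_a=(1-H^{-1})p_{s,a}+H^{-1}\mathbf 1_y$ are feasible by (A.1). Hence
$$\gamma\inf v\le\mathcal T^*_\gamma v\le1+\gamma\big((1-H^{-1})\sup v+H^{-1}\inf v\big).$$
It follows that $\operatorname{Span}(v)\le1+(1-H^{-1})\operatorname{Span}(v)$. ∎

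**Lemma 3.** *Let $v$ be bounded and Borel, and let $b\in\mathbb R$.*

*(i) If $\pi$ is stationary and $\mathcal T^{\pi(\cdot\mid s)}v(s)\ge v(s)+b$ for all $s$, then $g^\pi_\delta\ge b$.*

*(ii) If $(u,g)$ is a bounded Borel solution of (3.1) and $\mathcal T^*v\le v+b$, then $g\le b$.*

*Proof.* (i) Against any adversary, the conditional expectation of $r(S_t,A_t,S_{t+1})+v(S_{t+1})$ given the history up to $S_t$ is at least $v(S_t)+b$. Sum over $t<n$ and divide by $n$.

(ii) Let $b'=\sup(u-v)$. Monotonicity gives $u+g=\mathcal T^*u\le\mathcal T^*v+b'\le v+b+b'$. Subtract $v$ and take the supremum. ∎

**Proof of Theorem 1.** On a compact space, $W_\ell$ metrizes weak convergence. So $r$ and $s\mapsto p_s$ are uniformly continuous. By (A.2), for $\gamma<1$ the $\gamma$-contraction $\mathcal T^*_\gamma$ maps $C(\mathcal S)$ into itself. Let $v_\gamma$ be its fixed point, and put
$$u_\gamma=v_\gamma-\min v_\gamma,\qquad g_\gamma=(1-\gamma)\min v_\gamma\in[0,1].$$
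Then $\mathcal T^*_\gamma u_\gamma=u_\gamma+g_\gamma$. By Lemma 2 and (A.2), we have $0\le u_\gamma\le H$, and $u_\gamma$ satisfies (4.1).

By the Arzelà–Ascoli theorem, $(u_\gamma,g_\gamma)$ converges uniformly to some $(u,g)$ along a sequence $\gamma\uparrow1$. Since $\|\mathcal T^*_\gamma u_\gamma-\mathcal T^*u\|_\infty\le\|\gamma u_\gamma-u\|_\infty$, the limit solves (3.1). It inherits both bounds.

We use the following case of the Kuratowski–Ryll-Nardzewski theorem: a closed subset of a product of two compact metric spaces, with nonempty sections, has a Borel selector.

The function $(s,\phi)\mapsto\mathcal T^\phi u(s)$ is continuous, so a Borel greedy policy exists. Under SA-rectangularity this function is linear in $\phi$, and we may take the first maximizing action. By Lemma 3(i), a greedy policy has gain at least $g$.

Conversely, $\mathcal P_s$ is convex and weakly compact, so the minimax theorem gives
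$$u(s)+g=\min_{q\in\mathcal P_s}\max_aq_a[r(s,a,\cdot)+u].\tag{A.3}$$
The pairs $(s,q)$ attaining the minimum form a closed set. A Borel selector defines a stationary adversary. Against it, every policy earns at most $ng+H$ in expectation over $n$ steps. Hence $g^*_\delta\equiv g$. ∎

**Proof of Corollary 1.** Let $(u',g')$ be the solution for $P'$, with greedy policy $\pi'$, and put $e=2\ell H\zeta/\delta$. By Lemma 1, the operators $\mathcal T^\phi$ of the two models differ by at most $e$ at $u'$, for every $\phi$. Lemma 3, applied in the model $P$, gives $g'-e\le g^{\pi'}_\delta\le g^*_\delta\le g'+e$. ∎

## Appendix B. Dual Forms and Perturbation Bounds

Let $\widetilde p_{y,a}$ be the law of $[S']$ when $S'\sim p_{y,a}$. Let $\widetilde{\mathcal T}$ denote the operators of the finite robust MDP on $\mathcal N$ with centers $\widetilde p$.

**Lemma 4 (discretization).** *Let $v:\mathcal N\to\mathbb R$ have span at most $H$, and put $\bar v(s)=v([s])$. Under Assumption 2, for all $s$ and $\phi$,*
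$$\big|\mathcal T^\phi_\gamma\bar v(s)-\widetilde{\mathcal T}^\phi_\gamma v([s])\big|\le8\ell HLh/\delta.$$

*Proof.* Put $y=[s]$ and $z_a(s')=r(y,a,[s'])+\gamma v([s'])$. These payoffs have span at most $2H$. Define $\sigma$ from them as in Lemma 1. Let $\sigma^{\mathcal N}$ be the same infimum restricted to measures on $\mathcal N$, so that $\widetilde{\mathcal T}^\phi_\gamma v(y)=\sigma^{\mathcal N}_\delta(\widetilde p_y)$. There are three errors.

First, rounding the arguments of the reward gives $|\mathcal T^\phi_\gamma\bar v(s)-\sigma_\delta(p_s)|\le2Lh/c$.

Second, $D(p_s,\widetilde p_y)\le(L+1)h$. So Lemma 1 gives $|\sigma_\delta(p_s)-\sigma_\delta(\widetilde p_y)|\le4\ell HLh/\delta$.

Third, pushing any $q$ forward under $[\cdot]$ preserves its objective and moves it by at most $h$. Therefore
$$\sigma^{\mathcal N}_{\delta+h}(\widetilde p_y)\le\sigma_\delta(\widetilde p_y)\le\sigma^{\mathcal N}_\delta(\widetilde p_y).$$
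By Lemma 1 on the space $\mathcal N$, the outer terms differ by at most $2\ell Hh/\delta$.

Add the three errors and use $c\ge\delta$ and $L,H,\ell\ge1$. ∎

For $z:\mathcal N\to\mathbb R$ and $\lambda\ge0$, define $z^\lambda(y)=\min_{y'\in\mathcal N}\{z(y')+\lambda\rho(y,y')^\ell\}$. Linear programming duality (Lu et al., 2026, Appendix B) gives
$$\sigma^{\mathcal N}_\delta(p)=\begin{cases}\displaystyle\sum_a\phi(a)\sup_{\lambda\ge0}\big\{p_a[z_a^\lambda]-\lambda\delta^\ell\big\},&\text{SA-rectangularity},\\ \displaystyle\sup_{\lambda\ge0}\Big\{\sum_{a:\phi(a)>0}\phi(a)\,p_a\big[z_a^{\lambda/\phi(a)}\big]-\lambda|\mathcal A|\delta^\ell\Big\},&\text{S-rectangularity}.\end{cases}$$
In both cases, simultaneously for all $\phi$,
$$|\sigma^{\mathcal N}_\delta(p)-\sigma^{\mathcal N}_\delta(p')|\le\max_a\sup_{\lambda\ge0}\big|(p_a-p'_a)[z_a^\lambda]\big|.\tag{B.1}$$

**Lemma 5.** *Fix $z:\mathcal N\to\mathbb R$ with span $R$. Let $\widehat p$ be the empirical law of $n$ independent samples from $p\in\Delta(\mathcal N)$. With probability at least $1-2ne^{-2\iota}$,*
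$$\sup_{\lambda\ge0}|(\widehat p-p)[z^\lambda]|\le R\big(\sqrt{\iota/n}+1/n\big).$$

*Proof.* The function $z^\lambda$ is continuous and nondecreasing in $\lambda$. It equals $\min z$ at $\lambda=0$, and equals $z$ for large $\lambda$. Choose $0=\lambda_0\le\dots\le\lambda_n$ with $z^{\lambda_n}=z$ and $p[z^{\lambda_i}-z^{\lambda_{i-1}}]\le R/n$.

By Hoeffding's inequality and a union bound, the deviations at $\lambda_1,\dots,\lambda_n$ are all at most $R\sqrt{\iota/n}$, with the stated probability. The deviation at $\lambda_0$ is zero. Every $z^\lambda$ lies between two consecutive functions $z^{\lambda_i}$, which adds at most $R/n$. ∎

**Lemma 6 (sampling).** *With probability at least $1-\beta$, for all $y\in\mathcal N$ and all $\phi$,*
$$\big|\widehat{\mathcal T}^\phi_\gamma\widehat v(y)-\widetilde{\mathcal T}^\phi_\gamma\widehat v(y)\big|\le7H\sqrt{\iota/n}.$$

*Proof.* For $y\in\mathcal N$ and $b\in\mathbb R$, consider the contraction that agrees with $\widehat{\mathcal T}^*_\gamma$ off $y$ and returns the constant $b$ at $y$. Let $v^{y,b}$ be its fixed point. It is independent of the samples drawn at $y$. Moreover,
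$$\|v^{y,b}-v^{y,b'}\|_\infty\le|b-b'|,\qquad\widehat v=v^{y,\widehat v(y)},\qquad0\le\widehat v(y)\le\sqrt n.$$

Condition on the samples drawn at the other net points. Apply Lemma 5 to $\widehat p_{y,a}$ and $z=r(y,a,\cdot)+\gamma v^{y,b}$, for each $a$ and each $b\in\{i/\sqrt n:0\le i\le n\}$. After a union bound over $y$, $a$ and $b$, the failure probability is at most $2n(n+1)N|\mathcal A|e^{-2\iota}\le\beta$.

On the good event, take the grid value $b$ nearest to $\widehat v(y)$. Then $\|v^{y,b}-\widehat v\|_\infty\le1/(2\sqrt n)$. Lemma 2 gives $\operatorname{Span}(\widehat v)\le H$, so the corresponding payoffs have span at most $H+2\le3H$. Both operators are nonexpansive. By (B.1), their difference at $\widehat v$ is at most
$$n^{-1/2}+3H\big(\sqrt{\iota/n}+1/n\big)\le7H\sqrt{\iota/n},$$
since $\iota\ge1$. ∎

## Appendix C. Proofs of the Learning Guarantees

**Proof of Theorem 2.** Put $\bar v(s)=\widehat v([s])$ and $e=8\ell HLh/\delta+7H\sqrt{\iota/n}$. On the event of Lemma 6, Lemma 4 gives
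$$\big|\mathcal T^\phi_\gamma\bar v(s)-\widehat{\mathcal T}^\phi_\gamma\widehat v([s])\big|\le e\qquad\text{for all }s,\phi.$$
The function $(1-\gamma)\bar v$ takes values in $[\widehat g,\widehat g+H/\sqrt n]$. Hence so does $\mathcal T^\phi\bar v-\mathcal T^\phi_\gamma\bar v$. The empirical Bellman equation now yields
$$\mathcal T^{\widehat\pi(\cdot\mid s)}\bar v(s)\ge\bar v(s)+\widehat g-e,\qquad\mathcal T^*\bar v\le\bar v+\widehat g+e+H/\sqrt n.$$
By Lemma 3 and Theorem 1,
$$\widehat g-e\le g^{\widehat\pi}_\delta(s)\le g^*_\delta\le\widehat g+e+H/\sqrt n.$$
Both errors are at most $2e+H/\sqrt n$, which proves the theorem. ∎

**Proof of Corollary 2.** We may assume that the features span $\mathbb R^J$. Choose $J$ state-action pairs whose feature vectors $\varphi_1,\dots,\varphi_J$ maximize the absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, $\varphi(s,a)=\sum_i\alpha_i(s,a)\varphi_i$ with continuous coefficients $|\alpha_i|\le1$.

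Let $\zeta=\delta\varepsilon/(4\ell H)$. Draw $\lceil2J^2\zeta^{-2}\log(2dJ/\beta)\rceil$ samples at each chosen pair, and let $\mu_i$ be their mean. By Hoeffding's inequality, with probability at least $1-\beta$ we have $\|\mu_i-\Theta\varphi_i\|_\infty\le\zeta/J$ for all $i$.

Let $p'_{s,a}$ be the law of $\sum_i\alpha_i(s,a)\mu_i+\xi$, clipped to the cube. This kernel is weakly continuous. Coupling through $\xi$ gives $W_\ell(p_{s,a},p'_{s,a})\le\zeta$. Corollary 1 completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 The instances are admissible

**Lemma 7.** *For $t,t'\in[-1,1]$, we have $0\le Z_t\le2$ and*
$$\mathbb EZ_t^\ell=1+\ell\kappa t,\quad\|Z_t\|_\ell\le1+\kappa t,\quad|Z_t-Z_{t'}|\le\omega|t-t'|,\quad D_{\rm KL}(Z_t\|Z_{t'})\le3\omega^2.$$
*Every instance of Definition 2 satisfies Assumption 2.*

*Proof.* The range follows from $(\ell+1)^{1/\ell}\le2$. The moment follows from
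$$\int_0^1z^\ell(2z-1)\,dz=\frac{\ell}{(\ell+1)(\ell+2)},$$
and the norm bound follows from Bernoulli's inequality.

Put $\theta=\omega t$. Before scaling, the distribution function is $z-\theta z(1-z)$ and the density is at least $1/2$. Each quantile therefore has $\theta$-derivative in $[0,1/2]$, which gives the third claim. The KL divergence is at most the $\chi^2$ divergence, which is at most $2\omega^2(t-t')^2\int_0^1(2z-1)^2dz\le3\omega^2$.

Now fix the action and the noise. The next state is a continuous function of $s$, with the following Lipschitz constants:

- $2\delta\omega/w=L$ on $\{x\le-3/4\}$;
- $2+4(1+2\delta)\le8$ on $\{-3/4\le x\le-1/2\}$, where $t\equiv1$;
- $2$ on $\{x\ge-1/2\}$.

The cube is convex, so the map is $L$-Lipschitz. The reward lies in $[0,1]$ and is $\frac12$-Lipschitz. ∎

### D.2 Gains of the instances

This subsection uses SA-rectangularity.

**Lemma 8.** *If no label is $\bot$, then $g^*_\delta\ge1/2$.*

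*Proof.* Let $\pi$ play $a_j$ in cell $j$ and a fixed action elsewhere. Then $t(s,\pi(s))=1$ everywhere. Put
$$\psi(s)=\frac{\delta}{\delta+x_+},\qquad B=\frac{1}{8(2\delta)^\ell}=\frac{H}{8\cdot4^\ell},\qquad v=B(1-\psi^\ell)\ge0.$$
Let $Y$ have any feasible law for $(s,\pi(s))$, and let $Y_1$ be its first coordinate. By Lemma 3(i), it suffices to show
$$r(s)+\mathbb Ev(Y)\ge v(s)+\tfrac12.\tag{D.1}$$

*Case 1: $x\ge0$.* The nominal next state is deterministic, with first coordinate $y=\min\{1,2x+\delta\}$. So $\|Y_1-y\|_\ell\le\delta$. We have
$$\delta(\delta+y)\le\big(\delta+(Y_1)_+\big)\big(\delta+|Y_1-y|\big).$$
Thus $\psi(Y)\le(\delta+|Y_1-y|)/(\delta+y)$, and Minkowski's inequality gives
$$\|\psi(Y)\|_\ell\le\frac{2\delta}{\delta+y}.$$
If $y=2x+\delta$, the right side equals $\psi(s)$. Then $\mathbb Ev(Y)\ge v(s)$ and $r(s)\ge1/2$. If $y=1$, then $x\ge3/8$. In that case $r(s)\ge1/2+3/16$ and $\mathbb Ev(Y)\ge B-1/8\ge v(s)-1/8$. Either way, (D.1) holds.

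*Case 2: $-3/4\le x<0$.* Here $r(s)=1/2$ and $v(s)=0$, so (D.1) follows from $v\ge0$.

*Case 3: $x<-3/4$.* There is a coupling with $\mathbb E|Z_1-Y_1/\delta|^\ell\le1$. Let $V$ be $Y_1/\delta$ clipped to $[0,2]$. Then $\mathbb E|Z_1-V|^\ell\le1$ as well.

The numbers $Z_1$ and $|Z_1-V|$ lie in $[0,2]$ and differ by at most $V$. Hence
$$\ell\kappa\le\mathbb E\big[Z_1^\ell-|Z_1-V|^\ell\big]\le\ell\,2^{\ell-1}\,\mathbb EV.$$
Also $1-\psi(Y)^\ell\ge1-\psi(Y)\ge V/(1+V)\ge V/3$. Therefore
$$\mathbb Ev(Y)\ge\frac{2^{1-\ell}B\kappa}{3}=\frac{H\kappa}{12\cdot8^\ell}=\eta.$$
Since $r(s)\ge1/2-\eta$ and $v(s)=0$, (D.1) follows. ∎

**Lemma 9.** *Let $\phi_0=1/(24\ell8^\ell)$. Suppose $\pi$ is stationary and, for some $j$, either $a_j=\bot$ or $\pi(a_j\mid s_j)\le\phi_0$. Then $g^\pi_\delta\le1/2-5\varepsilon/2$ at every state. In particular, $g^*_\delta\le1/2-5\varepsilon/2$ if some label is $\bot$.*

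*Proof.* Put $o=-\delta\kappa e_1$ and $T=\lceil\log_2(1/(\delta\kappa))\rceil$. Since $\kappa\ge\varepsilon/H$, we have $T+2\le\Lambda$. The adversary uses three phases.

*Waiting.* Until the state is $o$, it uses the feasible rows $(1-H^{-1})p_{s,a}+H^{-1}\mathbf 1_o$. This phase lasts at most $H$ steps in expectation.

*Steering.* From $o$, it moves the state deterministically through the points $y_i=2^{i-T}s_j$, for $i=1,\dots,T$. The first move is feasible because $F(o)=\delta(1-2\kappa)e_1$ and $\|y_1\|_\infty\le2\delta\kappa$. For $i<T$, the first coordinate of $y_i$ lies in $[-1/2,0)$, and the nominal next state is $y_{i+1}+\delta e_1$. So the later moves are feasible too. The reward is $1/2$ at $o,y_1,\dots,y_{T-1}$, and is $1/2-\eta$ at $y_T=s_j$.

*Return.* At $s_j$, for $a\ne a_j$, Lemma 7 gives
$$W_\ell(\mathbf 1_o,p_{s_j,a})=\delta\|Z_{-1}+\kappa\|_\ell\le\delta.$$
For these actions the adversary moves the state to $o$. For $a=a_j$, the distance is at most $\delta(1+2\kappa)$. By (A.1), the adversary can mix $\mathbf 1_o$ into the nominal row with weight $(1+2\kappa)^{-\ell}\ge1-2\ell\kappa$. If the next state is not $o$, it enters the waiting phase.

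The cycles that begin at $o$ are i.i.d. The expected number of waiting steps in a cycle is at most $2\ell\kappa\phi_0H=\eta$. A cycle therefore has expected length at most $T+2$. Its expected sum of $r-1/2$ is at most $-\eta+\eta/2$. The renewal-reward theorem gives
$$g^\pi_\delta\le\frac12-\frac{\eta}{2(T+2)}\le\frac12-\frac{5\varepsilon}2.$$
The last assertion follows because Theorem 1 provides a stationary optimal policy. ∎

### D.3 Proof of Theorem 3

Suppose an algorithm succeeds with
$$m\le\frac{K|\mathcal A|}{12000\,\omega^2}.\tag{D.2}$$
Draw the labels independently and uniformly from $\mathcal A$. Some cell $j$ receives at most $m/K$ queries in expectation.

Put $M=20m/K$. Modify the algorithm so that it aborts instead of exceeding $M$ queries in cell $j$. By Markov's inequality, it aborts with probability at most $0.05$ under the random labels.

For $a\in\mathcal A\cup\{\bot\}$, let $\mathbb P_a$ be the law of the modified run when $a_j=a$ and the other labels remain uniform. For $a\in\mathcal A$, the models with $a_j=a$ and $a_j=\bot$ differ only at queries that use action $a$ in cell $j$. Let $n_a$ count those queries.

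Conditioning on the other labels, the chain rule and Lemma 7 give $D_{\rm KL}(\mathbb P_\bot\|\mathbb P_a)\le3\omega^2\,\mathbb E_\bot n_a$. Since $\sum_an_a\le M$, the inequalities of Pinsker and Jensen yield
$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}d_{\rm TV}(\mathbb P_\bot,\mathbb P_a)\le\sqrt{\frac{3\omega^2M}{2|\mathcal A|}}\le0.05.\tag{D.3}$$

*Gain estimation.* Let $G$ be the event that the run does not abort and returns $\widehat g\ge1/2-\varepsilon$. By Lemma 8, the average of $\mathbb P_a(G)$ over $a\in\mathcal A$ is at least $0.7$. So $\mathbb P_\bot(G)\ge0.65$ by (D.3). When $a_j=\bot$, Lemma 9 shows that the original algorithm fails on $G$. Hence $\mathbb P_\bot(G)\le1/4$, a contradiction.

*Policy learning.* Let $G_a$ be the event that the run does not abort and returns a policy with $\widehat\pi(a\mid s_j)>\phi_0$. By Lemmas 8 and 9, the average of $\mathbb P_a(G_a)$ is at least $0.7$. By (D.3), the average of $\mathbb P_\bot(G_a)$ is at least $0.65$.

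At most one of the events $G_a$ occurs for a deterministic policy, and at most $1/\phi_0$ occur for a randomized policy. Under the stated conditions on $|\mathcal A|$, the last average is therefore at most $1/2$. This is again a contradiction.

So (D.2) fails for each task. Substituting (5.2) and $\omega=60(\ell+2)8^\ell\varepsilon\Lambda/H$ gives the stated bound.

*S-rectangularity.* Take the one-action instances and duplicate the action $|\mathcal A|$ times. Every feasible $q$ has at least one row within $\delta$ of the nominal row. Conversely, any row within $\delta$ can be used for all actions. By the minimax identity used in (A.3), the Bellman operator on continuous functions equals that of the one-action model. The gains and the laws of the query responses are unchanged, so the bound for $|\mathcal A|=1$ applies. ∎

Changing one label to $\bot$ moves the kernel by at most $2\delta\omega$ in $W_\ell$, and lowers the gain by at least $5\varepsilon/2$. The ratio is at least of order $H/(\delta\Lambda)$ for fixed $\ell$. This proves the sharpness claim for Corollary 1.

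### D.4 Proof of Theorem 4

In both parts, $x$ is the first coordinate of $s$, and the nominal next state is $f(s)$.

**(a)** The TV ball around $\mathbf 1_{f(s)}$ consists of the measures $(1-\delta)\mathbf 1_{f(s)}+\delta\nu$ with $\nu\in\Delta(\mathcal S)$. Define the continuous function
$$C(s)=\sum_{t\ge0}(1-\delta)^t\big(1-r(f^t(s))\big).$$
Direct substitution shows that $u=-C$ solves the Bellman equation with $g=1-\delta\max C$. The argument of Lemma 3(i) shows that the robust gain is at least $g$. The adversary that places $\nu$ on a maximizer of $C$ attains it.

Take $r(s)=1-\min\{(-x)_+,1/2\}-\delta x_+/2$ and $f_0(s)=\min\{1,Lx_+\}e_1$. A state with $x\le0$ moves to the origin and stays there at no further cost. From $x>0$, each step costs at most $\delta/2$. Hence $\max C=1/2$.

Now let $w=L^{-T}\le1/8$. Place $K\ge\frac14(L^T/2)^d$ disjoint open cubes of radius $w$ in $\{x\le-1/2\}$, with centers $s_j$. Define the $L$-Lipschitz maps
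$$f_j(s)=f_0(s)+L\big(w-\rho(s,s_j)\big)_+e_1.$$
Then $f_j^t(s_j)=e_1$ for all $t\ge T$, so $C(s_j)\ge\frac12+\frac12(1-\delta)^T$ in this model. The gains under $f_0$ and $f_j$ differ by at least $\delta(1-\delta)^T/2\ge5\varepsilon/2$.

If $m<K/2$, then under $f_0$ some cube $j$ is queried with probability below $1/2$. The output laws under $f_0$ and $f_j$ are then at TV distance below $1/2$. The algorithm cannot succeed with probability $3/4$ on both.

The final claim follows from $\log\frac1{1-\delta}\le2\delta$ for $\delta\le1/2$.

**(b)** A KL or $f_k$ ball around a point mass contains only that point mass, so the robust and nominal gains agree. Fix $K\ge2$, and put $w=1/K$ and $x_j=-1+jw$ for $1\le j\le K$. Take $r(s)=(1+x)/2$ and the $2$-Lipschitz maps
$$f_0(s)=\min\{1,x+w\}e_1,\qquad f_j(s)=f_0(s)-(w-|x-x_j|)_+e_1.$$
Starting from $-e_1$, the orbit of $f_0$ reaches $e_1$ and has gain $1$. The orbit of $f_j$ stops at $x_je_1$ and has gain at most $1/2$.

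One query distinguishes $f_0$ from at most two of the maps $f_j$. The argument in (a) therefore gives $m\ge K/4$. Since $K$ is arbitrary, no finite $m$ suffices. ∎
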